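# Riesz bases of sigmoidal functions and the exact order of approximation by dyadic neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the neurons $\sigma(w(2^jx-k-\frac12))$, $j,k\in\mathbb Z$, where $\sigma$ is the logistic function or the Gaussian distribution function. For every $s\ge2$ and an explicit $w=w(s)$, the normalized neurons are shown to form a Riesz basis of the homogeneous Sobolev space $\dot H^s(\mathbb R)$. For $s\le1$, no choice of weights and thresholds gives a Riesz basis. As a special case, the Mexican hat generates a Riesz wavelet basis of $L^2(\mathbb R)$. For $w$ below an explicit bound, we also determine the exact order of approximation in $L^2(\mathbb R)$ by the networks which use the levels $0\le j<J$. This order is given by the spectral radius of a transfer operator and need not be an integer. For the logistic neurons $\sigma(2^jx-k)$ with $k$ odd, it lies strictly between $4.6$ and $5$.

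**Keywords** Sigmoidal functions · Neural networks approximation · Riesz bases · Saturation order · Refinable distributions · Mexican hat

**Mathematics Subject Classification** 41A25 · 41A30 · 41A40 · 42C40

## 1 Introduction

The aim of this paper is to show that sigmoidal functions, taken one at a time, can form a basis. We attach one neuron to each dyadic interval, centered at its midpoint, and consider the series

$$\sum_{j,k\in\mathbb Z}c_{j,k}\,\sigma_{j,k}(x),\qquad \sigma_{j,k}(x):=\sigma\big(w(2^jx-k-\tfrac12)\big). \tag{I}$$

Here $w>0$ is fixed, and $\sigma$ is either the logistic function $\sigma_\ell(x):=(1+e^{-x})^{-1}$ or the Gaussian sigmoidal function $\sigma_g(x):=(2\pi)^{-1/2}\int_{-\infty}^xe^{-t^2/2}dt$. The hyperbolic tangent is included, since $\frac12+\frac12\tanh x=\sigma_\ell(2x)$.

Let $s\ge2$, and take $w=4\pi^2/(3s)$ for $\sigma_\ell$, or $w=\pi\sqrt{2/(s-1)}$ for $\sigma_g$. We prove that every $f\in\dot H^s(\mathbb R)$ is the sum of *exactly one* series (I), with unconditional convergence in $\dot H^s$, and that

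$$\|f\|_{\dot H^s}^2\asymp\sum_{j,k}2^{j(2s-1)}|c_{j,k}|^2. \tag{II}$$

For $s\le1$, no family of neurons has this property. Thus, for integer $s$, a Riesz basis of logistic neurons exists in $\dot H^s(\mathbb R)$ if and only if $s\ge2$.

Our starting point is the work of Costarelli and Spigler [3], who connected series of sigmoidal functions with multiresolution approximation. That connection requires $\sigma'$ to be a scaling function. The logistic function and the hyperbolic tangent are left out, because the translates of their derivatives are not a partition of unity. They are treated in [3] by a separate construction with a single weight, of order at most one. By the results of [6], order one is also the best possible in $L^2(\mathbb R)$ for a single level of (I).

We show that several levels together do much better. For $w$ below an explicit bound, the levels $0\le j<J$ approximate smooth functions in $L^2(\mathbb R)$ with an error of *exact* order $2^{-Js_*}$, apart from an explicit subspace of infinite codimension. The same exponent $s_*>1$ is the lower endpoint of the range of $s$ in which (I) is a Riesz basis.

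Expansions related to (I) have been studied by several authors. Pati and Krishnaprasad [13] obtained redundant frames from combinations of sigmoidal functions. Kyriazis and Petrushev [10] constructed bases in which each element is a *combination* of a bounded number of shifts and dilates of a given function; see also [8] for nonlinear approximation by Gaussians. Riesz bases whose elements are ReLU networks of growing size appear in [5,15]. Multilevel Gaussian schemes were studied in [9]. Recent results on prescribed neurons concern optimal rates [1,12] and inverse inequalities [11]. The Mexican hat is known to generate frames [2,4]. To our knowledge, no Riesz basis of single sigmoidal neurons, or of Mexican hats, was known. For the analogous dictionary of reproducing kernels in a Bergman space, it follows from Seip's theorems [16] that no Riesz basis exists.

The idea of the proof is that, although $\sigma'$ is not refinable, its translates are annihilated by a refinable *distribution*, which we obtain from a fixed point argument. This distribution splits the analysis operator of (I) into two triangular factors. The model is the hierarchical basis of hat functions [18], where the same role is played by the Dirac mass. We measure the regularity of the distribution by a transfer operator, following [7,17].

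All results concern the whole real line. The method uses the positivity of the Fourier transform of $\sigma'$, and so it does not cover Gompertz functions.

## 2 Series of sigmoidal functions with dyadic weights

We write $\widehat f(\xi):=\int_{\mathbb R}f(x)e^{-2\pi ix\xi}dx$. The space $\dot H^s$ consists of the tempered distributions, modulo polynomials, with $\|f\|^2_{\dot H^s}:=\int|\widehat f(\xi)|^2|\xi|^{2s}d\xi<\infty$, and $H^s:=L^2\cap\dot H^s$. Constants denoted by $C$ or implied by $\asymp$ may depend on $w$ and $s$. Identities in the frequency variable are understood almost everywhere.

**Definition 2.1** The pair $(\sigma,w)$ is called *admissible* in the following two cases, in which we also define $a$, $s_0$ and $\Phi$:

- $\sigma=\sigma_\ell$ and $0<w\le2\pi^2/3$, with $a:=2\pi^2/w$, $\ s_0:=2a/3$, $\ \Phi(\xi):=a\xi/\sinh a\xi$;
- $\sigma=\sigma_g$ and $0<w\le\pi\sqrt2$, with $a:=6\pi^2/w^2$, $\ s_0:=1+a/3$, $\ \Phi(\xi):=e^{-a\xi^2/3}$.

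In each case $a\ge3$, and $s_0$ takes every value in $[2,\infty)$ as $w$ varies. Moreover,

$$\widehat{\sigma'_{j,k}}(\xi)=e^{-2\pi i(k+1/2)2^{-j}\xi}\,\Phi(2^{-j}\xi). \tag{1}$$

From now on, an admissible pair is fixed. We put $r_0:=s_0-1$ and

$$h(x):=\frac{\Phi(2x)}{\Phi(x)},\qquad \Psi(x):=x^{r_0}\Phi(x),\qquad \kappa(t):=\frac{\cosh at}{\cosh a(1-t)}.$$

Thus $h(x)=1/\cosh ax$ or $h(x)=e^{-ax^2}$, and in both cases $|\Phi'(2x)|\le C\Phi(x)$. On $[0,\frac12]$, the function $\kappa$ increases with $t$ and does not increase with $a$. Evaluation at $a=3$ gives

$$\kappa(\tfrac18)\le0.155,\qquad\kappa(\tfrac3{16})\le0.202,\qquad\kappa(\tfrac14)\le0.27,\qquad\kappa(\tfrac38)\le0.511. \tag{2}$$

The next lemma allows us to treat the two sigmoidal functions together.

**Lemma 2.2** *Let $0\le y\le x$, $0<t\le\frac12$ and $\vartheta:=1-2t$. Then:*

(Φ1) *$h(x)/h(y)\le\cosh ay/\cosh ax$ if $x+y\ge1$, and $h(1-t)/h(t)\ge e^{-a\vartheta}$;*

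(Φ2) *$\Psi(x)/\Psi(y)\le\big[(x/y)^2e^{-3(x-y)}\big]^{a/3}$ if $y>0$ and $x+y\ge2$;*

(Φ3) *$\displaystyle\frac{\Psi(t)}{\Psi(1-t)}\le e^{-(a-3)\vartheta/3}\,\frac{t^2\sinh3(1-t)}{(1-t)^2\sinh3t}$.*

*Proof* Property (Φ1) follows from $e^{-a(x-y)}\le\cosh ay/\cosh ax$. For $\sigma_\ell$, (Φ2) follows from $\sinh ay/\sinh ax\le e^{-a(x-y)}$. For $\sigma_g$, it follows from

$$\ln\frac xy+x^2-y^2\ge(x-y)\Big(\frac2{x+y}+x+y\Big)\ge3(x-y).$$

We turn to (Φ3), and use $\ln\frac t{1-t}\le-2\vartheta$. For $\sigma_\ell$, the logarithmic derivative of the left-hand side with respect to $a$ is

$$\tfrac23\ln\tfrac t{1-t}+(1-t)\coth a(1-t)-t\coth at\le-\tfrac43\vartheta+\vartheta=-\tfrac13\vartheta,$$

because $x(\coth ax-1)$ is decreasing. For $\sigma_g$, it is $\frac13(\ln\frac t{1-t}+\vartheta)\le-\frac13\vartheta$. So we may assume $a=3$.

Then (Φ3) is an equality for $\sigma_\ell$. For $\sigma_g$, it says that $3\coth3x-1/x$ has mean value at least $1$ on $[t,1-t]$. This function is concave, so the mean is smallest for $t=0$, where it equals $\ln(\frac13\sinh3)>1$. □

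Let $B_j:=\{\xi:2^{j-1}<|\xi|<2^j\}$, which is a fundamental domain for $2^j\mathbb Z$. For $r>0$, let $X_r$ be the Hilbert space with norm

$$\|u\|_{X_r}^2:=\sum_{j\in\mathbb Z}4^{-jr}\int_{B_j}|u|^2d\xi.$$

If $\omega$ is bounded above and below by positive constants on $[\frac12,1]$, an equivalent norm is obtained by inserting $\omega(2^{-j}|\xi|)$ in the $j$th integral. We call it the $\omega$-*norm*. Define

$$(Au)(\xi):=\sum_{n\in\mathbb Z}(-1)^n\,\Phi(2^{-j}\xi+n)\,u(\xi+2^jn),\qquad\xi\in B_j.$$

The operator $A$ commutes with dyadic dilations. By the Cauchy–Schwarz inequality, it maps $X_r$ continuously into each $L^2(B_j)$, and $\|Au\|_{L^2(B_j)}\le C\|u\|_2$ uniformly in $j$.

**Lemma 2.3** *Let $s=r+1>1$. The functions $2^{j(1/2-s)}\sigma_{j,k}$ form a Riesz basis of $\dot H^s$ if and only if $A$ is an isomorphism of $X_r$.*

*Proof* The map $f\mapsto u:=|\xi|^{2s}\,\overline{\widehat f(\xi)}/(2\pi i\xi)$ is an antilinear isomorphism of $\dot H^s$ onto $X_r$. By (1) and periodization,

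$$(\sigma_{j,k},f)_{\dot H^s}=\int_{B_j}e^{-2\pi i(k+1/2)2^{-j}\xi}\,(Au)(\xi)\,d\xi.$$

After multiplication by $2^{j(1/2-s)}$, these numbers are the coordinates of $Au$ in an orthonormal basis of $X_r$. A family is a Riesz basis exactly when its analysis operator is an isomorphism onto $\ell^2$. □

The restriction $s>1$ is necessary. For $s=1$, the obstruction below is the one known for nonnegative systems in $L^2$ [14].

**Theorem 2.4** *If $s\le1$, no sequence $e_n(x)=c_n\sigma(w_nx-\theta_n)$ is a frame, and hence none is a Riesz basis, of $\dot H^s$.*

*Proof* For $s\le\frac12$, nonconstant neurons do not belong to $\dot H^s$. Let $\frac12<s\le1$, and suppose that $(e_n)$ is a frame. Put $v_m(x):=e^{imx-x^2}$. The functional $f\mapsto\int f'v_m$ has norm $2\pi\|v_m\|_{\dot H^{1-s}}$, which is bounded below as $m\to\infty$.

Each $e_n'$ is a multiple of a nonnegative integrable function. Hence $|\int e_n'v_m|\le|\int e_n'v_0|$, and $\int e_n'v_m\to0$ as $m\to\infty$. By the upper frame bound and dominated convergence, $\sum_n|\int e_n'v_m|^2\to0$. This contradicts the lower frame bound. □

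## 3 Sigmoidal functions and refinable distributions

In this section, we construct a positive function $\mu$ which is the Fourier transform of a refinable distribution and satisfies $A\mu=0$ for $|\xi|>\frac12$.

Given nonnegative functions $\mu_k$ on $[0,\frac12]$, $k\in\mathbb Z$, with $\mu_0=1$, define $S_q$ and $R_q$, for $q=1,2,4,\dots$, by

$$S_q(t):=\sum_{k\in\mathbb Z}\Phi(q(t+k))\,\mu_k(t)=:\Phi(qt)\big(1+R_q(t)\big).$$

Further, put

$$\Lambda(t):=\frac{S_2(t/2)}{S_2((1-t)/2)}=\frac{\Phi(t)}{\Phi(1-t)}\,\rho(t),\qquad\rho(t):=\frac{1+R_2(t/2)}{1+R_2((1-t)/2)}. \tag{3}$$

**Lemma 3.1** *There are $M>0$ and nonnegative Lipschitz functions $\mu_k$, with $\mu_0=1$ and $|\mu_k'|\le M\mu_k$, such that*

$$\mu_{2k}(t)=\mu_k(t/2),\qquad\mu_{-1-2k}(t)=\Lambda(t)\,\mu_k((1-t)/2). \tag{4}$$

*The function $\Lambda$ is positive and continuous. Moreover, $R_2\le0.65$ on $[0,\frac38]$, and for $0\le t\le\frac12$,*

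$$R_2(t)\le1.35\,\kappa(t),\qquad R_2(t/2)\le1.2\,\kappa(t/2),\qquad R_2((1-t)/2)\ge0.6\,e^{-at}. \tag{5}$$

*Proof* Let $\mathcal C$ be the set of sequences of nonnegative functions on $[0,\frac12]$ which satisfy

$$\mu_0=1,\qquad\mu_k(t)\le e^{M|t-t'|}\mu_k(t'),\qquad R_1\le2,$$

together with the first two inequalities in (5). This set is convex and contains $(\delta_{k,0})_k$. By the Arzelà–Ascoli theorem, it is compact in the product space $C[0,\frac12]^{\mathbb Z}$.

Define $\widetilde\mu_k$ by the right-hand sides of (4). Since $R_1\le2$ and $h$ vanishes at infinity, the series $S_2$ converges uniformly on $\mathcal C$. So the map $(\mu_k)\mapsto(\widetilde\mu_k)$ is continuous. We check that it preserves $\mathcal C$.

By the definition of $\Lambda$, the even and the odd terms of $\widetilde S_1(t)$ have the same sum, namely $\Phi(t)(1+R_2(t/2))$. Hence $\widetilde R_1(t)=1+2R_2(t/2)<2$. The terms of $\widetilde R_2(t)$ are those of $\widetilde R_1(t)$ multiplied by $h(|t+k|)/h(t)$. By (Φ1), this factor is at most $\kappa(t)$ for odd $k$. For even $k\ne0$, it is at most $\kappa(t)\cosh\frac32/\cosh\frac92<0.06\,\kappa(t)$. Therefore

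$$\widetilde R_2(t)\le\kappa(t)\big(1+1.06\,R_2(t/2)\big)\le\kappa(t)\big(1+1.272\,\kappa(t/2)\big).$$

By (2), this gives the first two inequalities in (5), and also $\widetilde R_2\le0.65$ on $[0,\frac38]$.

Since $|\Phi'(2x)|\le C\Phi(x)$, $R_1\le2$ and $\mu_0'=0$, we have

$$|(\ln S_2)'|\le C_1+M\,\frac{R_2}{1+R_2},$$

with $C_1$ independent of $M$. The last fraction is at most $0.25$ on $[0,\frac14]$, and at most $0.58$ on $[0,\frac12]$. Thus $|(\ln\Lambda)'|\le C_1+0.415M$, and $|\widetilde\mu_k'|\le(C_1+0.915M)\widetilde\mu_k$. With $M:=12C_1$, the set $\mathcal C$ is preserved, and the Schauder–Tychonoff theorem provides a solution of (4).

Finally, let $\eta:=(1-t)/2\in[\frac14,\frac12]$. Then $(1-\eta)/2\le\frac38$, so $\rho(\eta)\ge1/1.65$. Keeping only the term $k=-1$ and using (Φ1), we find

$$R_2(\eta)\ge\frac{h(1-\eta)}{h(\eta)}\,\rho(\eta)\ge0.6\,e^{-at}.\qquad\square$$

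Define an even function $\mu$ by $\mu(\pm(t+k)):=\mu_k(t)$, $0<t<\frac12$. Let $m$ be the even $1$-periodic function with $m(\eta)=1$ on $(0,\frac14)$ and $m(\eta)=\Lambda(1-2\eta)$ on $(\frac14,\frac12)$. Then (4) is the refinement equation $\mu(2\xi)=m(\xi)\mu(\xi)$, and $\mu=1$ on $(-\frac12,\frac12)$. Consequently $\mu(\xi)=\prod_{j\ge1}m(2^{-j}\xi)>0$, and

$$\mu(x+2^jk)=\mu(x)\,\mu(2^{-j}x+k),\qquad|x|<2^{j-1},\quad j\ge0. \tag{6}$$

The even and odd parts of $S_1$ are equal, which means that $A\mu=0$ on $B_0$. By (6),

$$A\mu=0\quad\text{on }B_j,\text{ for every }j\ge0. \tag{7}$$

**Definition 3.2** Let $\lambda$ be the spectral radius on $C[0,\frac12]$ of the transfer operator

$$(\mathcal Tg)(t):=g(t/2)+\Lambda(t)^2\,g((1-t)/2).$$

We put $r_*:=\log_4\lambda$, and call $s_*:=1+r_*$ the *critical exponent*.

Since $\min\mathcal T1>1$, we have $r_*>0$. By (4), $G_J:=\mathcal T^J1$ is a sum of $2^J$ of the functions $\mu_k^2$. Hence $\max G_J\le e^{2M}\min G_J$. As $\mathcal T$ is positive, $\max G_J$ is submultiplicative in $J$ and $\min G_J$ is supermultiplicative. It follows that $\min G_J\le\lambda^J\le\max G_J$, and therefore

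$$G_J(t)=\sum_{|t+k|<2^{J-1}}\mu(t+k)^2\asymp4^{Jr_*},\quad\text{uniformly for }0<t<\tfrac12,\ J\ge0. \tag{8}$$

For $\xi\in B_j$, let $p(\xi):=\xi-2^j\operatorname{sgn}\xi$, so that $|p(\xi)|<2^{j-1}$. Define

$$(Lu)(\xi):=\Lambda\big(2^{-j}|p(\xi)|\big)\,u(p(\xi)),\qquad\xi\in B_j.$$

By (6), $L\mu=\mu$ for $|\xi|>\frac12$. Moreover, if $x\in B_i$, then the points $\zeta$ whose orbit $\zeta,p(\zeta),p^2(\zeta),\dots$ passes through $x$ are exactly those of $x+2^{i+1}\mathbb Z$. The preimages of $x\in(\frac12,1)$ under $p$ are the points $x-2^i\in B_i$, $i\ge1$. Hence, in the $\omega$-norm of $X_r$,

$$\|L\|^2\le\sup_{1/2<x<1}\ \frac1{\omega(x)}\sum_{i\ge1}4^{-ir}\Lambda(t_i)^2\,\omega(1-t_i),\qquad t_i:=2^{-i}x. \tag{9}$$

In particular, $L$ is bounded on every $X_r$.

**Lemma 3.3** *If $r>r_*$, the spectral radius of $L$ on $X_r$ is less than $1$. If $0<r\le r_*$, then $I-L$ is not onto. Consequently, if the right-hand side of (9) is less than $1$ for some $\omega$, then $r>r_*$.*

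*Proof* Suppose $p^n(\zeta)=x\in B_0$. Then $\zeta\in x+2\mathbb Z$, $\ \zeta\in B_j$ for some $j\ge n$, and $(L^nu)(\zeta)=\mu(\zeta/2)u(x)$ by (6). Dilation invariance and (8) give $\|L^n\|^2\le C\sum_{j\ge n}4^{j(r_*-r)}$. This proves the first claim.

Now let $r\le r_*$, and suppose that $(I-L)u=\mathbf 1_{B_0}$ with $u\in X_r$. Let $\xi\in B_0$, and let $x$ be either $\xi$ or $p(\xi)$. Then $u(\zeta)=\mu(\zeta/2)u(x)$ on $x+2\mathbb Z$. By (8), the sum of $|\zeta|^{-2r}\mu(\zeta/2)^2$ over this set diverges. So $u(\xi)=u(p(\xi))=0$ for almost every $\xi\in B_0$, contradicting $(I-L)u(\xi)=1$. □

Next, we define two operators which commute with dyadic dilations, by setting for $\xi\in B_0$

$$(Du)(\xi):=S_2(|\xi|/2)\,u(\xi),\qquad K:=\sum_{i\ge1}K_i,$$

$$(K_iu)(\xi):=\sum_{x\in(\xi+\mathbb Z)\cap B_i}(-1)^{x-\xi}\,\frac{S_{2^{i+1}}(2^{-i-1}|x|)}{S_2(|\xi|/2)}\,u(x).$$

Clearly, $D$ is an isomorphism of every $X_r$. By (Φ1),

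$$R_{2q}(\eta)\le R_q(\eta)\,\frac{\cosh qa\eta}{\cosh qa(1-\eta)}, \tag{10}$$

so the numerators in $K_i$ are at most $2.35\,\Phi(x)$.

**Lemma 3.4** *For every bounded function $u$, we have $Au=D(I+K)(I-L)u$.*

*Proof* It suffices to consider $\xi\in B_0$. Put $d:=(I-L)u$, which is bounded. The orbit of any $\zeta\in\xi+\mathbb Z$ reaches $p(\xi)$, the only point of $\xi+\mathbb Z$ in $(-\frac12,\frac12)$. Telescoping along the orbit, we get

$$\frac{u(\zeta)}{\mu(\zeta)}=u(p(\xi))+\sum_x\frac{d(x)}{\mu(x)},$$

where $x$ runs over the points of the orbit with $|x|>\frac12$.

We insert this into $(Au)(\xi)=\sum_\zeta(-1)^{\zeta-\xi}\Phi(\zeta)u(\zeta)$. The coefficient of $u(p(\xi))$ vanishes by (7). For $x\in B_i$, $i\ge0$, formula (6) shows that the coefficient of $d(x)$ is

$$(-1)^{x-\xi}\sum_k\Phi(x+2^{i+1}k)\,\mu(2^{-i-1}x+k)=(-1)^{x-\xi}S_{2^{i+1}}(2^{-i-1}|x|).$$

For $i=0$, the only such point is $x=\xi$. The rearrangement is justified, since these sums have positive terms and are at most $2.35\,\Phi(x)$. □

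## 4 Riesz bases of sigmoidal functions

The operator $K$ carries high frequencies to low ones, and is small when $r$ is small. The operator $L$ does the opposite. The next two lemmas show that both $I+K$ and $I-L$ are invertible at $r=r_0$.

**Lemma 4.1** *For $0<r\le r_0$ and $\omega(x)=x^{-2r_0}$, we have $\|K\|\le0.98$ in the $\omega$-norm of $X_r$.*

*Proof* Passing from $r_0$ to $r$ multiplies $\|K_i\|$ by $2^{-i(r_0-r)}$. So we take $r=r_0$, in which case the squared norm is $\int|u|^2|\xi|^{-2r_0}d\xi$.

Let $|\xi|=y=1-t$, with $0<t<\frac12$. The absolute values of the points of $(\xi+\mathbb Z)\cap B_i$ are

$$x=n+t\quad\text{and}\quad x=n+1-t,\qquad2^{i-1}\le n<2^i.$$

As $\xi$ runs over $B_0$, these points cover $B_i$ once. The Cauchy–Schwarz inequality therefore gives $\|K_i\|^2\le\sup_t\sum_xb(x)^2$, where

$$b(x):=\frac{\Psi(x)}{\Psi(y)}\cdot\frac{1+R_{2^{i+1}}(2^{-i-1}x)}{1+R_2(y/2)}.$$

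By (5) and the weighted inequality of the means,

$$1+R_2(y/2)\ge(4/3)^{3/4}\,(2.4\,e^{-at})^{1/4}\ge e^{-at/4}/0.65.$$

Together with (Φ2), this yields

$$b(x)\le0.65\,P(x)^{a/3}\big(1+R_{2^{i+1}}(2^{-i-1}x)\big),\qquad P(x):=(x/y)^2e^{-3(x-y)+3t/4}.$$

For either form of $x$, $\ln P(x)$ is a convex function of $t$, since its second derivative is $2y^{-2}-2x^{-2}$. At the endpoints, we have the following upper bounds:

| $t$ | $0$ | $0$ | $0$ | $0$ | $1/2$ | $1/2$ | $1/2$ |
|---|---|---|---|---|---|---|---|
| $x$ | $1$ | $2$ | $3$ | $4$ | $3/2$ | $5/2$ | $7/2$ |
| $P(x)$ | $1$ | $0.2$ | $0.023$ | $0.002$ | $0.653$ | $0.091$ | $0.009$ |

In general, the endpoint values show that $P(x)\le n^2e^{-3(n-1)}\le1$. Since $a\ge3$, we may replace $P^{a/3}$ by $P$.

We next bound $R_q(\eta)$ for $q\ge4$, by means of (10) and Lemma 3.1. It is always at most $1.35$. For $\eta\le\frac38$, it is at most $0.65\cosh\frac94/\cosh\frac{15}4<0.15$. For $\eta=(2-t)/4$, the quotient in (10) is at most $e^{-0.4\,qat}$ for every $q\ge1$, because $\tanh\frac98>0.8$. Using this with $q=1$ and $q=2$, we get $R_4((2-t)/4)\le1.35\,e^{-3t}$. Consequently,

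$$\|K_1\|^2\le0.65^2\sup_t\Big[1.15^2P(1+t)^2+(1+1.35e^{-3t})^2P(2-t)^2\Big],$$

$$\|K_2\|^2\le0.65^2\sup_t\Big[1.15^2\big(P(2+t)^2+P(3-t)^2\big)+2.35^2\big(P(3+t)^2+P(4-t)^2\big)\Big].$$

Both brackets are sums of log-convex functions of $t$, so they are largest at an endpoint. The table gives $\|K_1\|\le0.81$ and $\|K_2\|\le0.16$. Finally,

$$\sum_{i\ge3}\|K_i\|\le2\cdot0.65\cdot2.35\sum_{n\ge4}n^2e^{-3(n-1)}<0.01.\qquad\square$$

**Lemma 4.2** *We have $r_*<r_0$.*

*Proof* We first show that

$$\ell(t):=\Lambda(t)\Big(\frac t{1-t}\Big)^{r_0}=\rho(t)\,\frac{\Psi(t)}{\Psi(1-t)}\le2.43\,t,\qquad0<t\le\tfrac12. \tag{11}$$

Put $z_1:=1.2\,\kappa(t/2)$, $z_2:=0.6\,e^{-at}$ and $\vartheta:=1-2t$. By (5), $\rho\le(1+z_1)/(1+z_2)$. We claim that

$$Q(a):=e^{-a\vartheta/3}\,\frac{1+z_1}{1+z_2}$$

is nonincreasing for $a\ge3$. Indeed,

$$\partial_a\ln z_1\le\tfrac14\tanh\tfrac a4-\tfrac34\tanh\tfrac{3a}4\le-\tfrac12,$$

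the last inequality being equivalent to $3(1+e^{a/2})\le1+e^{3a/2}$. Thus

$$\partial_a\ln Q\le-\frac\vartheta3-\frac12\,\frac{z_1}{1+z_1}+t\,\frac{z_2}{1+z_2}.$$

If $a\vartheta\le\ln2$, then $z_1\ge1.2\,e^{-a(1-t)}\ge z_2$. If $a\vartheta>\ln2$, then $tz_2\le0.6/(ea)<\vartheta/3$. In both cases $\partial_a\ln Q\le0$.

By the claim and (Φ3),

$$\frac{\ell(t)}t\le F(t):=\frac t{\sinh3t}\cdot\frac{\sinh3(1-t)}{1-t}\cdot\frac1{1-t}\cdot(1+z_1)\cdot\frac1{1+z_2},$$

where $z_1$ and $z_2$ are now taken at $a=3$. The logarithms of the five factors have second derivatives at least $-3$, $0$, $1$, $0$ and $-\frac94$, respectively. For the fourth factor, this follows from the convexity of $\ln\kappa$ on $[0,\frac12]$. Hence $(\ln F)''\ge-\frac{17}4$. Moreover,

$$F(0)=2.335\ldots,\qquad F(\tfrac14)=2.341\ldots,\qquad F(\tfrac12)=2.335\ldots$$

On an interval of length $\frac14$, the function $\ln F$ exceeds its linear interpolant by at most $\frac{17}{512}$. So $F\le2.35\,e^{17/512}<2.43$, and (11) follows.

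Now take $r=r_0$ and $\omega(x)=x^{-2r_0}(x-\frac15)$ in (9). The expression under the supremum becomes

$$\frac1{x-\frac15}\sum_{i\ge1}\ell(t_i)^2\big(\tfrac45-t_i\big)\le2.43^2\ \frac{\frac4{15}x^2-\frac17x^3}{x-\frac15}\le\frac{2.43^2}6<1.$$

The middle inequality holds at $x=\frac12$. It persists for larger $x$, because the derivative of $\frac4{15}x^2-\frac17x^3$ is at most $\frac{112}{675}<\frac16$. Lemma 3.3 completes the proof. □

This brings us to the main result.

**Theorem 4.3** *Let $(\sigma,w)$ be admissible. Then $1<s_*<s_0$, and for $1<s\le s_0$ the neurons*

$$2^{j(1/2-s)}\,\sigma\big(w(2^jx-k-\tfrac12)\big),\qquad j,k\in\mathbb Z,$$

*form a Riesz basis of $\dot H^s(\mathbb R)$ if and only if $s>s_*$.*

*In particular, for every $s\ge2$ they form a Riesz basis of $\dot H^s(\mathbb R)$ when $\sigma=\sigma_\ell$ and $w=4\pi^2/(3s)$, and when $\sigma=\sigma_g$ and $w=\pi\sqrt{2/(s-1)}$.*

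*Proof* Let $r=s-1$. The operators $D$, $K$ and $L$ are bounded on $X_r$, so the identity of Lemma 3.4 extends to $X_r$ by density. By Lemma 4.1, $D(I+K)$ is an isomorphism. By Lemma 3.3, $I-L$ is an isomorphism if and only if $r>r_*$. Lemma 2.3 now gives the equivalence, and Lemma 4.2 gives $s_*<s_0$. The last assertion is the case $s=s_0$. □

For integer $s\geq2$, the map $f\mapsto f^{(s)}$ is an isomorphism of $\dot H^s$ onto $L^2$. By repeated integration, the expansion (I) converges uniformly on compact sets, once the Taylor polynomial of degree $s-1$ at the origin is subtracted from $f$ and from each neuron.

As an example, take $\sigma=\sigma_g$ and $s=n+1$, and rescale the variable by $w$.

**Corollary 4.4** *Let $n\ge1$, let $\psi$ be the $n$th derivative of $e^{-x^2/2}$, and let $b=\pi\sqrt{2/n}$. Then the functions*

$$2^{j/2}\,\psi\big(2^jx-b(k+\tfrac12)\big),\qquad j,k\in\mathbb Z,$$

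*form a Riesz basis of $L^2(\mathbb R)$. In particular, this holds for the Mexican hat $(1-x^2)e^{-x^2/2}$, with $b=\pi$.*

**Remark 4.5** For $s_*<s\le s_0$, the $\dot H^s$ Gram matrices of all finite sets of normalized neurons have uniformly bounded condition numbers. So, for the squared $\dot H^s$ error, gradient descent on the outer coefficients with a suitable fixed step converges at a geometric rate which does not depend on the number of neurons.

## 5 Application to neural networks approximation

Let $W_J$ be the closure in $L^2(\mathbb R)$ of the span of the differences $\sigma_{j,k}-\sigma_{j,k+1}$, with $0\le j<J$ and $k\in\mathbb Z$. Such differences are the building blocks of the networks in [3, Sect. 5]. The space $W_J$ uses fewer than $2^J$ neurons per unit length. We write

$$E_J(f):=\inf_{g\in W_J}\|f-g\|_2.$$

The first lemma says that the annihilators of $W_J$ are close to periodic multiples of $\mu$.

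**Lemma 5.1** *Let $r_*<r\le r_0$, and let $u\in L^2$ satisfy $Au=0$ on $B_j$ for $0\le j<J$. Let $\tau$ be the $1$-periodic function which equals $u$ on $(-\frac12,\frac12)$. Then*

$$\|u-\tau\mu\|_{X_r}\le C\,2^{-Jr}\|u\|_2, \tag{12}$$

$$\|u\|_{L^2(|\xi|<2^{i-1})}\le C\,2^{-(J-i)r_*}\|u\|_2,\qquad0\le i\le J. \tag{13}$$

*Proof* Let $\Pi$ denote multiplication by the indicator function of $\{|\xi|>\frac12\}$. The subspace $\Pi X_r$ is invariant under $L$, and on it

$$\Pi A=D(I+\Pi K)(I-L).$$

This is an isomorphism of $\Pi X_r$, by Lemmas 3.3 and 4.1. By (8), $u-\tau\mu\in\Pi X_r$. By (7), $\Pi A(u-\tau\mu)=\Pi Au$. The latter function vanishes on $B_j$ for $j<J$, so its norm in $X_r$ is at most $C2^{-Jr}\|u\|_2$. This proves (12).

From (8) and (12), we obtain

$$2^{Jr_*}\|\tau\|_{L^2(0,1)}\asymp\|\tau\mu\|_{L^2(|\xi|<2^{J-1})}\le C\|u\|_2.$$

This is (13) for $i=0$. For general $i$, apply it to $u(2^i\cdot)$, with $J-i$ in place of $J$. □

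**Lemma 5.2** *For $0\le s\le s_0$ and $g\in W_J$, we have $\|g\|_{\dot H^s}\le C\,2^{Js}\|g\|_2$.*

*Proof* We may assume that $g$ is a finite combination. Fix $s_1\in(s_*,s_0)$. We apply Theorem 4.3 at $s_0$ and at $s_1$, and then Hölder's inequality:

$$\|g\|_{\dot H^{s_0}}\le C\,2^{J(s_0-s_1)}\|g\|_{\dot H^{s_1}}\le C\,2^{J(s_0-s_1)}\|g\|_2^{1-s_1/s_0}\|g\|_{\dot H^{s_0}}^{s_1/s_0}.$$

This gives the claim for $s=s_0$. Hölder's inequality gives the other cases. □

For $f\in H^s$ with $s>s_*$, define the $1$-periodic function

$$\beta_f(\xi):=\sum_{k\in\mathbb Z}(\xi+k)\,\widehat f(\xi+k)\,\mu(\xi+k).$$

Splitting the sum at $|\xi+k|=2^N$ and using (8), we get, for every $N\ge0$,

$$\|\beta_f\|_{L^2(0,1)}\le C\big(2^{Ns_*}\|f\|_2+2^{-N(s-s_*)}\|f\|_{H^s}\big).$$

The best choice of $N$ yields

$$\|\beta_f\|_{L^2(0,1)}\le C\,\|f\|_2^{1-s_*/s}\,\|f\|_{H^s}^{s_*/s}. \tag{14}$$

Note that $\beta_f\ne0$ whenever $f\ne0$ and $\widehat f$ is supported in $[-\frac12,\frac12]$. So $\{f:\beta_f=0\}$ is a closed subspace of $H^s$ of infinite codimension.

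**Theorem 5.3** *Let $(\sigma,w)$ be admissible and $f\in L^2(\mathbb R)$.*

*(i) If $0<\alpha<s_*$, then $E_J(f)=O(2^{-J\alpha})$ if and only if $f$ belongs to the Besov space $B^\alpha_{2,\infty}(\mathbb R)$.*

*(ii) If $f\in H^s$, with $s_*<s\le s_0$, and $\beta_f\ne0$, then there are $c_f,C_f>0$ such that*

$$c_f\,2^{-Js_*}\le E_J(f)\le C_f\,2^{-Js_*},\qquad J\ge1.$$

*(iii) If $f\in H^s$, with $s_*<s\le s_0$, and $\beta_f=0$, then $E_J(f)=O(2^{-Js})$.*

*Proof* We begin with the upper bounds, for which $J$ may be assumed large. Let $v\perp W_J$ with $\|v\|_2=1$, and put $u(\xi):=\overline{\widehat v(\xi)}/\xi$. By (1) and periodization, $Au=0$ on $B_j$ for $0\le j<J$.

Suppose first that $u\in L^2$. Take $i=J-J_0$ in (13), with $J_0$ fixed so that $C2^{-J_0r_*}\le\frac12$. Then

$$\|u\|_2\le2\,\|u\|_{L^2(|\xi|>2^{J-J_0-1})}\le C\,2^{-J}. \tag{15}$$

In general, we multiply $u$ by the indicator function of $\{\operatorname{dist}(\xi,\mathbb Z)>\varepsilon\}$, which preserves the equations, and let $\varepsilon\to0$. So (15) always holds.

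Let $\widehat f_0$ be the restriction of $\widehat f$ to $(-\frac12,\frac12)$, and let $\widehat f_i$, $i\ge1$, be its restriction to $B_{i-1}$. Since $(f,v)=\int\xi\widehat f(\xi)u(\xi)\,d\xi$, estimates (13) and (15) give

$$E_J(f)\le C\sum_{i\ge0}\min\{1,2^{-(J-i)s_*}\}\,\|f_i\|_2.$$

Membership in $B^\alpha_{2,\infty}$ means that $\|f_i\|_2=O(2^{-i\alpha})$. So the direct part of (i) and the upper bound in (ii) follow. If $\beta_f=0$, then $(f,v)=\int\xi\widehat f\,(u-\tau\mu)\,d\xi$. Now (12), with $r=s-1$, and (15) give (iii).

For the remaining claims, let $g_J$ be the orthogonal projection of $f$ onto $W_J$. If $E_J(f)=O(2^{-J\alpha})$ and $\alpha<s\le s_0$, we apply Lemma 5.2 to the differences $g_{j+1}-g_j$ and sum, obtaining

$$\|g_J\|_{H^s}=O(2^{J(s-\alpha)}). \tag{16}$$

Hence $\|f_J\|_2\le E_J(f)+C2^{-Js_0}\|g_J\|_{H^{s_0}}=O(2^{-J\alpha})$. This completes (i).

Finally, (1) and (7) show that $\beta_g=0$ for each generator $g$ of $W_J$. By (14) and Lemma 5.2, the same holds for every $g\in W_J$. Under the assumptions of (ii), we apply (14) to $f-g_J$ and use (16) with $\alpha=s_*$:

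$$0<\|\beta_f\|_{L^2(0,1)}\le C_f\big(2^{Js_*}E_J(f)\big)^{1-s_*/s}.$$

This is the lower bound in (ii). □

It remains to locate $s_*$. Two logistic cases are of special interest. For $w=2$, the neurons are $\sigma_\ell(2^jx-k)$ with $k$ odd. For $w=4$, they are $\frac12+\frac12\tanh(2^jx-k)$ with $k$ odd.

**Theorem 5.4** *Let $\sigma=\sigma_\ell$. Then $4.6<s_*<5$ for $w=2$, and $2<s_*<3$ for $w=4$. Moreover,*

$$s_*=\frac{2\pi^2}{3w\ln2}+o(1)\qquad\text{as }w\to0.$$

*Proof* The point $\frac13$ is fixed by $t\mapsto(1-t)/2$, so $\lambda\ge\Lambda(\frac13)^2$. By (3) and (5),

$$s_*\ge\log_2\frac{2\cosh(a/3)}{1+1.35\,\kappa(1/3)}.$$

The right-hand side exceeds $4.67$ for $a=\pi^2$, and $2.08$ for $a=\pi^2/2$. As $a\to\infty$, it equals $a/(3\ln2)+o(1)$.

For the upper bounds, let $r+1=a/(3\ln2)+\delta$, with $\delta>0$. In (9), take $\omega(x)=x^2e^{-4ax/3}g(x)$, where $g=1$ on $[\frac12,\frac34]$ and $g=\gamma\ge1$ on $(\frac34,1]$. Put $\bar\rho:=1+1.2\,\kappa(\frac14)$. By (3) and (5),

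$$\Lambda(t)\le\bar\rho\,\frac t{1-t}\cdot\frac{e^{a(1-2t)}}{1-e^{-2at}}.$$

Since $1-t_1\le\frac34$, the expression under the supremum in (9) is at most $(T_1+\gamma T)/g(x)$. Here $T:=\sum_{i\ge2}T_i$ and

$$T_i(x):=\frac{\bar\rho^{\,2}\,4^{-i\delta}}{(1-e^{-2^{1-i}ax})^2}\,\exp\Big(-\frac{2a}3\big[i-1-2x(1-2^{1-i})\big]\Big).$$

The function $T_1$ is decreasing, $T_2$ is log-convex, and $T_{i+1}\le4^{1-\delta}e^{-a/3}\,T_i$ for $i\ge2$. Evaluation at $x=\frac12,\frac34,1$ thus gives the following upper bounds:

| $a$ | $r+1$ | $T_1$ | $T$ on $[\frac12,\frac34]$ | $T$ on $[\frac34,1]$ |
|---|---|---|---|---|
| $\pi^2$ | $5$ | $0.73$ | $0.12$ | $0.58$ |
| $\pi^2/2$ | $3$ | $0.62$ | $0.20$ | $0.39$ |

With $\gamma=2$ and $\gamma=\frac32$, respectively, the supremum is less than $1$. Lemma 3.3 gives $s_*<r+1$.

Now fix $\delta>0$ and let $a\to\infty$. Then $T_1\to4^{-\delta}$ uniformly, $T\to0$ uniformly on $[\frac12,\frac34]$, and $T\le16^{-\delta}+o(1)$ on $[\frac34,1]$. For a large fixed $\gamma$, the supremum is eventually less than $1$. So $s_*<a/(3\ln2)+\delta$ for all large $a$. □

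In particular, the functions $\sigma_\ell(2^jx-k)$, with $j\in\mathbb Z$ and $k$ odd, form after normalization a Riesz basis of $\dot H^5$ and of $\dot H^6$. The functions $\tanh(2^jx-k)$, with $k$ odd, do so in $\dot H^3$.

**Remark 5.5** Lemma 5.2 and the inequality $\|g\|_\infty^2\le\|g\|_2\|g'\|_2$ also give the uniform estimate $\|f-g_J\|_\infty=O(2^{-J(s_*-1/2)})$ for $f\in H^s$, $s>s_*$. We do not claim that it is sharp. We have not determined the upper endpoint of the range of $s$ in which (I) is a Riesz basis. Nor do we know whether a Riesz basis of neurons exists for every $s\in(1,2)$.

## References

1. Bi, R., Deng, W.: Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation. arXiv:2610.09338 (2026)
2. Bui, H.-Q., Laugesen, R.S.: Frequency-scale frames and the solution of the Mexican hat problem. Constr. Approx. **33**, 163–189 (2011)
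3. Costarelli, D., Spigler, R.: Approximation by series of sigmoidal functions with applications to neural networks. Ann. Mat. Pura Appl. **194**, 289–306 (2015)
4. Daubechies, I.: Ten Lectures on Wavelets. SIAM, Philadelphia (1992)
5. Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G.: Nonlinear approximation and (deep) ReLU networks. Constr. Approx. **55**, 127–172 (2022)
6. de Boor, C., DeVore, R., Ron, A.: Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. Trans. Am. Math. Soc. **341**, 787–806 (1994)
7. Eirola, T.: Sobolev characterization of solutions of dilation equations. SIAM J. Math. Anal. **23**, 1015–1030 (1992)
8. Hangelbroek, T., Ron, A.: Nonlinear approximation using Gaussian kernels. J. Funct. Anal. **259**, 203–219 (2010)
9. Hubbert, S., Levesley, J.: Convergence of multilevel stationary Gaussian quasi-interpolation. Preprint (2016)
10. Kyriazis, G., Petrushev, P.: New bases for Triebel–Lizorkin and Besov spaces. Trans. Am. Math. Soc. **354**, 749–776 (2002)
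11. Li, C., Wang, Q.: Interval inverse inequalities for multiscale kernel primitives with positive exponential spectra. arXiv:2610.07612 (2026)
12. Li, J., Mao, T., Xu, J.: Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520 (2026)
13. Pati, Y.C., Krishnaprasad, P.S.: Analysis and synthesis of feedforward neural networks using discrete affine wavelet transformations. IEEE Trans. Neural Netw. **4**, 73–85 (1993)
14. Powell, A.M., Spaeth, A.H.: Nonnegativity constraints for structured complete systems. Trans. Am. Math. Soc. **368**, 5783–5806 (2016)
15. Schneider, C., Vybíral, J.: A multivariate Riesz basis of ReLU neural networks. Appl. Comput. Harmon. Anal. **68**, 101605 (2024)
16. Seip, K.: Beurling type density theorems in the unit disk. Invent. Math. **113**, 21–39 (1993)
17. Villemoes, L.F.: Energy moments in time and frequency for two-scale difference equation solutions and wavelets. SIAM J. Math. Anal. **23**, 1519–1543 (1992)
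18. Yserentant, H.: On the multi-level splitting of finite element spaces. Numer. Math. **49**, 379–412 (1986)
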